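# A Short Proof of Asymptotic Normality in Additive Models with Homogeneous Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Härdle, Kim and Tripathi (2000) estimate a homogeneous component of an additive regression by averaging local linear fits. Their main theorem, on the limit distribution of this average, is false as printed: the bias and variance are miscalculated, and some regularity conditions are missing. We give a short proof of the corrected theorem, for the same estimator and normalization and in all dimensions. We assume iid data, bounded regressors, twice continuously differentiable components, and errors whose squares are conditionally uniformly integrable. We also impose rank, overlap, continuity and boundary conditions on the design, and require the expected count in every smoothing window to grow faster than $\ln n$. The proof uses Bernstein's inequality at the sample points, dominated convergence and Lindeberg's theorem.

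## 1 Introduction

Economic theory often says how a function responds to a change of scale while leaving its form open. Cost functions and demand functions are familiar examples. Tripathi and Kim (2003) use such homogeneity to remove one dimension from a nonparametric regression. Härdle, Kim and Tripathi (2000), henceforth HKT, combine it with additivity in the model

$$y_i=f_1(X_{1i},\dots,X_{di})+f_2(Z_{1i},\dots,Z_{si})+\varepsilon_i, \tag{1.1}$$

where $f_1$, and possibly $f_2$, is homogeneous of known degree. They estimate $f_1$ by marginal integration, a method due to Newey (1994), Tjøstheim and Auestad (1994), and Linton and Nielsen (1995). Their main result, Theorem 3, asserts asymptotic normality with the normalization $\sqrt{nh_1^{d-1}}$.

The usual proofs of such results pass through a uniform expansion of the first step estimator. HKT import two approximation lemmas from Yang, Härdle and Nielsen (1999), and Kong, Linton and Xia (2010) derive a uniform Bahadur representation. The closest other works are Fan, Härdle and Mammen (1998), on averaged local linear fits in additive models, and Yang, Park, Xue and Härdle (2006), on varying coefficients. Several of these papers allow dependent data, which we do not.

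Our proof rests on two observations. First, given the regressors, the stochastic part of the estimator is a weighted sum of independent errors. It is enough that the weights converge in mean square, *at no particular rate*. Second, the weights are row averages of an $n\times n$ array whose columns are the local fits. A single law of large numbers, applied once to the columns and once to the rows, gives their limit. We need no uniform convergence rate, covering argument, U-statistic projection or smoothness of the kernel. Points near the boundary need no expansion, because their contribution is bounded and dominated convergence removes it.

The statement has to be repaired before it can be proved. HKT set to zero a cross moment that is positive whenever the numeraires are positive, and this changes both the bias and the variance. Their assumptions also permit empty smoothing windows and failure of Lindeberg's condition. Theorem 2 below is the corrected result, under conditions B1–B6 of section 3. Its constants reduce to the printed ones when the cross moment vanishes.

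Several ingredients are borrowed. Conditioning on the design is standard for local linear fits (Ruppert and Wand, 1994), and approximating the averaged weights is customary in marginal integration. Centering at the expected moment matrix appears in Kong, Linton and Xia (2010). Division by the expected kernel mass comes from the theory of universal consistency (Devroye and Wagner, 1980). The role of the full conditional moment matrix is known from Yang et al. (2006) and Lee, Mammen and Park (2012), so we do not claim the form of the corrected variance as new.

Section 2 defines the estimator and section 3 states the results. Section 4 verifies the conditions for convex supports and gives the counterexamples. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire Form

Let $f_1,f_2$ have degrees $\alpha_1,\alpha_2$, and let the numeraires $X_d,Z_s$ be positive. Put

$$U=(X_1,\dots,X_{d-1})'/X_d,\qquad V=(Z_1,\dots,Z_{s-1})'/Z_s,\qquad T=(T_1,T_2)'=(X_d^{\alpha_1},Z_s^{\alpha_2})'.$$

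With $\beta_1(u)=f_1(u,1)$ and $\beta_2(v)=f_2(v,1)$, model (1.1) becomes

$$y_i=T_{1i}\,\beta_1(U_i)+T_{2i}\,\beta_2(V_i)+\varepsilon_i. \tag{2.2}$$

We work with (2.2) for general $T\in\mathbb R^2$, $U\in\mathbb R^{d_1}$ and $V\in\mathbb R^{d_2}$. Above, $d_1=d-1$ and $d_2=s-1$. If $f_2$ is not homogeneous, take $T_2=1$ and $V=Z$. Write $W=(U,V)$ and $D=(T,W)$.

### 2.2 Two-Step Procedure

Fix the point $u$. For a vector argument, the kernel $K$ means the product over coordinates. Let

$$\xi_i=\frac{U_i-u}{h_1},\qquad \eta_i(v)=\frac{V_i-v}{h_2},\qquad R_i(v)=\big(T_{1i},\,T_{2i},\,T_{1i}\xi_i',\,T_{2i}\eta_i(v)'\big)'.$$

The first step regresses $y_i$ on $R_i(v)$ with weights $K(\xi_i)K(\eta_i(v))$. Rescaling the weights does not change the fit, so we may use

$$\kappa_i(v)=\frac{K(\xi_i)}{h_1^{d_1}}L_i(v),\qquad L_i(v)=\frac{K(\eta_i(v))}{h_2^{d_2}\pi_n(v)},\qquad \pi_n(v)=\int K(\eta)\,p_V(v+h_2\eta)\,d\eta,$$

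where $p_V$ is the density of $V$. The fitted coefficients are

$$S_n(v)^{-1}\frac1n\sum_i\kappa_i(v)R_i(v)y_i,\qquad S_n(v)=\frac1n\sum_i\kappa_i(v)R_i(v)R_i(v)'. \tag{2.3}$$

Denote the first two by $\hat\beta_1(u,v)$ and $\hat\beta_2(u,v)$. The second step is

$$\hat\beta_1^*(u)=\frac1n\sum_j\hat\beta_1(u,V_j),\qquad \hat f_1^*(x)=x_d^{\alpha_1}\hat\beta_1^*(u), \tag{2.4}$$

where $u=(x_1,\dots,x_{d-1})'/x_d$. This is the estimator of HKT, with no trimming. Quantities involving the inverse of a singular matrix may be defined arbitrarily.

## 3 Asymptotic Theory

Let $\mathcal V$ be the support of $V$ and $g=p_W/p_V$ the conditional density of $U$ given $V$. Put

$$G(w)=E(TT'\mid W=w),\qquad \Omega(w)=E(TT'\varepsilon^2\mid W=w).$$

The letters $c,C$ denote positive constants that may change from line to line. We use the following conditions.

**B1.** The data are iid, $T$ is bounded, and $E(\varepsilon\mid D)=0$. Also $E(\varepsilon^2 1\{|\varepsilon|>t\}\mid D)\le\tau(t)$, where $\tau$ is nonrandom and $\tau(t)\to0$ as $t\to\infty$.

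**B2.** $\mathcal V$ is compact. The functions $\beta_1$ and $\beta_2$ are twice continuously differentiable near $u$ and near $\mathcal V$, respectively.

**B3.** $W$ has a density. For some neighborhood $\mathcal U$ of $u$, we have $c\le g\le C$ and $G\ge cI$ on $\mathcal U\times\mathcal V$. Almost every value $v$ of $V$ is *regular*: $p_V$ is positive and continuous at $v$, and $g,G,\Omega$ are continuous at $(u,v)$.

**B4.** $K$ is a bounded density on $[-1,1]$ with mean zero.

**B5.** For large $n$, $p_V(\tilde v)\le C\pi_n(v)$ whenever $v\in\mathcal V$ and $|\tilde v-v|_\infty\le h_2$.

**B6.** $h_1,h_2\to0$ and $nh_1^{d_1}h_2^{d_2}\inf_{\mathcal V}\pi_n/\ln n\to\infty$.

The interval in B4 only fixes the scale of the bandwidths. Condition B5 is automatic if $p_V$ is bounded and $\inf_{\mathcal V}\pi_n\ge c$, but it also lets $p_V$ vanish at the boundary. This matters, since ratios of variables distributed on a box have such densities. Section 4 compares B1–B6 with the assumptions of HKT.

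Write $\mu=\int t^2K(t)\,dt$, $\|K\|^2=\int K^2(t)\,dt$, $\lambda_n=h_1^2+h_2^2$ and $N=nh_1^{d_1}$. Let $e_1$ be the first unit vector, and put

$$\Gamma(v)=g(u,v)G(u,v),\qquad b_n(v)=\frac\mu2\big(h_1^2\operatorname{tr}D^2\beta_1(u),\ h_2^2\operatorname{tr}D^2\beta_2(v)\big)'.$$

We first record the corrected form of HKT's result on the first step. The main theorem does not use it.

**Theorem 1.** *Assume B1–B4. Let $v$ be regular, $h_1,h_2\to0$ and $m=nh_1^{d_1}h_2^{d_2}\to\infty$. Then, with $G,\Omega,p_W$ evaluated at $(u,v)$,*

$$\sqrt m\left[\begin{pmatrix}\hat\beta_1(u,v)-\beta_1(u)\\ \hat\beta_2(u,v)-\beta_2(v)\end{pmatrix}-b_n(v)+o_p(\lambda_n)\right]\xrightarrow{L}\mathcal N\!\left(0,\ \frac{\|K\|^{2(d_1+d_2)}}{p_W}\,G^{-1}\Omega G^{-1}\right).$$

For the second step we use an exact decomposition. Taylor's formula gives

$$y_i=R_i(v)'\theta(v)+r_i(v)+\varepsilon_i,\qquad \theta(v)=\big(\beta_1(u),\beta_2(v),h_1D\beta_1(u)',h_2D\beta_2(v)'\big)',$$

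where $r_i(v)$ is the remainder. Put

$$t_n(v)=\frac1n\sum_i\kappa_i(v)R_i(v)r_i(v),\qquad \hat a(v)=S_n(v)^{-1}e_1.$$

If every $S_n(V_j)$ is invertible, substitution in (2.3) and (2.4) yields

$$\hat\beta_1^*(u)-\beta_1(u)=BIAS_n+\frac1N\sum_iK(\xi_i)\,\omega_i\,\varepsilon_i, \tag{3.5}$$

$$BIAS_n=\frac1n\sum_j\hat a(V_j)'t_n(V_j),\qquad \omega_i=\frac1n\sum_jL_i(V_j)\,\hat a(V_j)'R_i(V_j).$$

Both $BIAS_n$ and the $\omega_i$ depend only on $D_1,\dots,D_n$. Thus $BIAS_n$ is the exact conditional bias.

**Theorem 2.** *Under B1–B6, all $S_n(V_j)$ are invertible with probability tending to one, and the following hold.*

*(i) $BIAS_n=\frac\mu2h_1^2\operatorname{tr}D^2\beta_1(u)+o_p(h_1^2+h_2^2)$, and*

$$\sqrt{nh_1^{d_1}}\,\big[\hat\beta_1^*(u)-\beta_1(u)-BIAS_n\big]\xrightarrow{L}\mathcal N(0,\Sigma),$$

*where*

$$\Sigma=\|K\|^{2d_1}\int\frac{p_V^2(v)}{p_W(u,v)}\,\big[G^{-1}\Omega G^{-1}\big]_{11}(u,v)\,dv .$$

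*(ii) In model (1.1),*

$$\sqrt{nh_1^{d-1}}\,\big[\hat f_1^*(x)-f_1(x)-x_d^{\alpha_1}BIAS_n\big]\xrightarrow{L}\mathcal N(0,x_d^{2\alpha_1}\Sigma).$$

*If also $nh_1^{d_1}(h_1^4+h_2^4)=O(1)$, then $BIAS_n$ may be replaced by its leading term in both limits.*

The result for $f_2$ follows by exchanging the roles of the components in the conditions and the conclusion. If $\inf_{\mathcal V}\pi_n\ge c$ and $d_2\le3$, then B6 allows $h_1=h_2=n^{-1/(d_1+4)}$, which gives the rate $n^{-2/(d_1+4)}$. The bandwidth condition of HKT allows this choice only for $d_2=1$.

In our notation, Theorem 3 of HKT gives the bias and variance as

$$\frac\mu2\left[h_1^2\operatorname{tr}D^2\beta_1(u)+h_2^2\int\frac{G_{12}}{G_{11}}\operatorname{tr}D^2\beta_2(v)\,p_V\,dv\right],\qquad \|K\|^{2d_1}\int\frac{p_V^2}{p_W}\,\frac{\Omega_{11}}{G_{11}^2}\,dv. \tag{3.6}$$

These agree with Theorem 2 when $G_{12}(u,\cdot)=0$. The discrepancy begins in their Lemma 2(i), where the entry of the limiting moment matrix that links the two levels is set to zero. In their scaling that entry equals $p_WG_{12}$.

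## 4 Application

### 4.1 Convex Supports

HKT assume iid data, a smooth conditional variance, smooth components, and smooth densities bounded away from zero on compact supports. They add a rank condition on the moments of $W$ given $(X_d,Z_s)$, and take a Lipschitz kernel. These are their A1–A5. Their bandwidth condition A7 includes

$$h_2^{d_2}/h_1^2\to\infty,\qquad nh_1^{d_1}h_2^{2d_2}/\ln^2n\to\infty, \tag{4.7}$$

and we understand $h_1,h_2\to0$, as in their A6. The next result derives our design and bandwidth conditions for the standard supports, including boxes and balls.

**Proposition 3.** *Let $(X,Z)$ have a continuous positive density on its support $S_1\times S_2$, where $S_1,S_2$ are compact convex sets on which $x_d>0$ and $z_s>0$. Let $E(\varepsilon^2\mid X,Z)$ be continuous, let $\alpha_1\ne0$, and let $u$ be interior to the support of $U$. Let $K$ satisfy B4 and be bounded away from zero near the origin, and let $h_1,h_2\to0$. Then $T$ is bounded, $\mathcal V$ is compact, B3 and B5 hold, and $\inf_{\mathcal V}\pi_n\ge ch_2$. In particular, the second part of (4.7) implies B6.*

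### 4.2 Counterexamples

Take $d=s=2$ and $\alpha_1=\alpha_2=1$. Let $X_2,Z_2,U,V$ be independent and uniform on $[1,2]$, with $X_1=UX_2$ and $Z_1=VZ_2$. Then $(X,Z)$ has density $1/(x_2z_2)$ on a product of trapezoids. Let $\varepsilon$ be an independent standard normal variable and $K$ the Epanechnikov kernel. Put $u=3/2$ and $h_1=h_2=h=n^{-1/5}$. For polynomial $\beta_1,\beta_2$, this design satisfies B1–B6 and all the assumptions of HKT. Each variation below still satisfies the latter.

*(a) The printed constants are wrong.* Let $\beta_1=0$ and $\beta_2(v)=v^2$. Here

$$G=\Omega=\begin{pmatrix}7/3&9/4\\9/4&7/3\end{pmatrix},\qquad [G^{-1}]_{11}=\frac{336}{55}.$$

By Theorem 2, the estimator centered as in (3.6) and scaled by $\sqrt{nh}$ converges to $\mathcal N(-\frac{27}{28}\mu,\frac{336}{55}\|K\|^2)$. The printed limit is $\mathcal N(0,\frac37\|K\|^2)$.

*(b) The bias remainder cannot always be dropped.* Let $\beta_1(t)=(t-u)^4$, $\beta_2=0$ and $h=n^{-1/10}$. The printed bias is zero, while $r_i=T_{1i}h^4\xi_i^4$. The bias calculation in the Appendix, with $h^4$ in place of $\lambda_n$, gives $BIAS_n=h^4\int t^4K(t)\,dt+o_p(h^4)$. But $\sqrt{nh}\,h^4\to\infty$.

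*(c) A smooth conditional variance is not enough.* Given the regressors, let $\varepsilon=\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $\varepsilon=0$ otherwise, where $\rho=\exp(-1/|U-u|)$. The conditional variance is one. Yet with probability at least $1-ne^{-1/h}\to1$, every error with $|U_i-u|\le h$ is zero. The stochastic term then vanishes.

*(d) The support needs a condition.* Let $(V,Z_2)$ instead be uniform on $\{1\le v\le2,\ 1\le z_2\le1+(v-1)^4\}$. Then $P(V\le1+t)=t^5$, so $\min_jV_j=1+O_p(h)$. For fixed $M$, the expected number of observations with $|U-u|\le h$ and $V\le1+Mh$ is $2M^5nh^6\to0$. With probability tending to one, the window at $(u,\min_jV_j)$ is empty and (2.4) is undefined.

Rank and overlap conditions such as those in B3 are also needed. If $\alpha_1=\alpha_2=0$, two columns of the local regression coincide. If $g(u,\cdot)$ vanishes on a set of positive probability, the variance formula divides by zero there.

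## 5 Conclusion

Under B1–B6, the two step estimator is asymptotically normal with the normalization announced by HKT and with corrected constants. These conditions do not follow from HKT's assumptions alone, and section 4.2 shows that those assumptions cannot support the theorem. We do not claim that B1–B6 are the weakest possible repair.

## Appendix

We use two textbook results.

*Bernstein's inequality* (Boucheron, Lugosi and Massart, 2013, chapter 2). For independent centered $\zeta_i$ with $|\zeta_i|\le M$ and total variance at most $\sigma^2$,

$$P\Big(\Big|\sum\zeta_i\Big|>t\Big)\le2\exp\{-t^2/(2\sigma^2+2Mt/3)\}.$$

*Lindeberg's theorem* (Billingsley, 1995, section 27). Let $\zeta_{n1},\dots,\zeta_{nn}$ be iid and centered. If $nE\zeta_{n1}^2\to\Sigma$ and $nE\zeta_{n1}^21\{|\zeta_{n1}|>\delta\}\to0$ for every $\delta>0$, then $\sum_i\zeta_{ni}\xrightarrow{L}\mathcal N(0,\Sigma)$.

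Throughout, $n$ is large and the index $i$ is omitted for a generic observation. By B1, $E(\varepsilon^2\mid D)\le C$. Wherever $\kappa(v)\ne0$, we have $|R(v)|\le C$ and $|r(v)|\le C\lambda_n$.

**Lemma 1. (Averages at the Sample Points)** *Let $D_1,\dots,D_n$ be iid. Suppose that $|H_n|\le M_n=o(n/\ln n)$ and $\sup_zE|H_n(D,z)|\le C$. Put $\bar H_n(z)=EH_n(D,z)$. Then*

$$\max_j\Big|\frac1n\sum_iH_n(D_i,D_j)-\bar H_n(D_j)\Big|\xrightarrow{p}0.$$

**Proof.** Given $D_j$, the terms $H_n(D_i,D_j)-\bar H_n(D_j)$ with $i\ne j$ are independent and centered. Each is bounded by $2M_n$ and has variance at most $CM_n$. By Bernstein's inequality, their sum exceeds $n\delta$ in absolute value with probability at most $2\exp(-c_\delta n/M_n)=o(1/n)$. Add these probabilities over $j$. The term $i=j$ contributes at most $2M_n/n\to0$ to the average. ∎

**Lemma 2. (Expected Moments)** *Assume B1–B4 and $h_1,h_2\to0$. Let $\bar S_n(v)=ES_n(v)$ and $\bar t_n(v)=Et_n(v)$. Then $E\kappa(v)\le C$ wherever $\pi_n(v)>0$, and the following hold.*

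*(i) If $v$ is regular and $v_n\to v$, then $\pi_n(v_n)\to p_V(v)$ and*

$$\bar S_n(v_n)\to\operatorname{diag}\big(\Gamma(v),\ \mu\Gamma_{11}(v)I_{d_1},\ \mu\Gamma_{22}(v)I_{d_2}\big).$$

*The first two entries of $\bar t_n(v)$ equal $\Gamma(v)b_n(v)+o(\lambda_n)$.*

*(ii) Under B5, $\bar S_n(v)\ge cI$ for all $v\in\mathcal V$.*

**Proof.** The substitution $w=(u+h_1\xi,v+h_2\eta)$ gives

$$E[\kappa(v)\phi(D)]=\int E[\phi(D)\mid W=w]\,g(w)\,q_v(\xi,\eta)\,d\xi\,d\eta, \tag{A.1}$$

where

$$q_v(\xi,\eta)=K(\xi)K(\eta)\,p_V(v+h_2\eta)/\pi_n(v)$$

is a probability density on the cube $[-1,1]^{d_1+d_2}$. Taking $\phi=1$ gives $E\kappa(v)\le C$.

(i) By continuity, uniformly on the cube, $p_V(v_n+h_2\eta)\to p_V(v)$ and $gG\to\Gamma(v)$. Hence $\pi_n(v_n)\to p_V(v)$ and $q_{v_n}\to K(\xi)K(\eta)$ uniformly. The limiting density has mean zero and covariance $\mu I$. Now apply (A.1) to $RR'$ and to $Tr$, using

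$$r(v)=\tfrac12T'\big(h_1^2\,\xi'D^2\beta_1(u)\xi,\ h_2^2\,\eta'D^2\beta_2(v)\eta\big)'+o(\lambda_n).$$

(ii) Partition a unit vector as $\gamma=(\gamma_1,\gamma_2,\gamma_3',\gamma_4')'$, conformably with $R$. By (A.1) and B3,

$$\gamma'\bar S_n(v)\gamma\ge c\int\big[(\gamma_1+\gamma_3'\xi)^2+(\gamma_2+\gamma_4'\eta)^2\big]\,q_v\,d\xi\,d\eta.$$

One of the two affine functions has a coefficient vector of squared length at least $1/2$. The part of the cube where its absolute value is below $\delta$ therefore has volume at most $C\delta$. By B5, $q_v\le C$. So for a small fixed $\delta$ this part has $q_v$-probability at most $1/2$, and the integral is at least $\delta^2/2$. ∎

**Proof of Theorem 1.** The entries of $S_n(v)$ and $t_n(v)/\lambda_n$ have variance $O(1/m)$, so Lemma 2(i) describes them up to $o_p(1)$. The first two entries of $S_n^{-1}t_n$ are therefore $b_n(v)+o_p(\lambda_n)$.

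By the substitution in (A.1), the vector $\sqrt m\,n^{-1}\sum_i\kappa_iR_i\varepsilon_i$ has bounded covariance, whose leading $2\times2$ block tends to $\|K\|^{2(d_1+d_2)}\Omega g/p_V$. Its summands are bounded by $C|\varepsilon_i|/\sqrt m$, so the Lindeberg sum in any direction is at most $C\tau(c\delta\sqrt m)\to0$. Multiply by $S_n^{-1}$, whose first two rows converge in probability to $(\Gamma^{-1},0)$. ∎

**Proof of Theorem 2.** Put

$$a_n(v)=\bar S_n(v)^{-1}e_1,\qquad a(v)=\big(e_1'\Gamma(v)^{-1},0\big)'.$$

By B3 and Lemma 2, both are bounded on $\mathcal V$, and

$$a_n(v_n)\to a(v)\quad\text{whenever $v$ is regular and }v_n\to v. \tag{A.2}$$

*Step 1: Columns.* We have $E\kappa(v)\le C$ and, by B6,

$$\kappa(v)\le C\big/\big(h_1^{d_1}h_2^{d_2}\inf\nolimits_{\mathcal V}\pi_n\big)=o(n/\ln n).$$

Lemma 1 therefore applies to each entry of $\kappa RR'$ and of $\kappa Rr/\lambda_n$. With Lemma 2(ii), it shows that all $S_n(V_j)$ are invertible with probability tending to one, and that

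$$\max_j|\hat a(V_j)-a_n(V_j)|=o_p(1),\qquad \max_j|t_n(V_j)-\bar t_n(V_j)|=o_p(\lambda_n). \tag{A.3}$$

*Step 2: Bias.* Since $|\bar t_n|\le C\lambda_n$, (A.3) gives

$$BIAS_n=\frac1n\sum_ja_n(V_j)'\bar t_n(V_j)+o_p(\lambda_n).$$

The function $\lambda_n^{-1}\big[a_n(v)'\bar t_n(v)-\frac\mu2h_1^2\operatorname{tr}D^2\beta_1(u)\big]$ is uniformly bounded. It tends to zero at every regular $v$ by (A.2) and Lemma 2(i), because $e_1'\Gamma^{-1}\Gamma b_n=e_1'b_n$. By dominated convergence its absolute value has expectation tending to zero. Markov's inequality now gives the stated expansion of $BIAS_n$.

*Step 3: Rows.* Let $\ell_i=n^{-1}\sum_jL_i(V_j)$, and define

$$\bar\ell_n(v)=\int K(\eta)\,\frac{p_V}{\pi_n}(v-h_2\eta)\,d\eta,$$

with the ratio set to zero outside $\mathcal V$. By B5, $\bar\ell_n\le C$. By Lemma 2(i) and dominated convergence, $\bar\ell_n(v)\to1$ at every regular $v$. Lemma 1, with the roles of $i$ and $j$ exchanged, gives

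$$\max_i|\ell_i-\bar\ell_n(V_i)|=o_p(1).$$

Put $\psi_i=e_1'\Gamma(V_i)^{-1}T_i$, which is bounded. The slope entries of $a$ are zero, so $a(V_i)'R_i(V_j)=\psi_i$ for *every* $j$. Consequently

$$\omega_i-\psi_i=\frac1n\sum_jL_i(V_j)\big[\hat a(V_j)-a(V_i)\big]'R_i(V_j)+(\ell_i-1)\psi_i.$$

Only indices with $|V_j-V_i|_\infty\le h_2$ contribute. By (A.3), uniformly over $i$ with $K(\xi_i)\ne0$ and with probability tending to one,

$$|\omega_i-\psi_i|\le o_p(1)+C\Delta_n(V_i), \tag{A.4}$$

where

$$\Delta_n(v)=|\bar\ell_n(v)-1|+\sup_{\tilde v\in\mathcal V,\ |\tilde v-v|_\infty\le h_2}|a_n(\tilde v)-a(v)|.$$

(The supremum is measurable: $a_n$ is continuous, because $\pi_n$ and $\pi_n\bar S_n$ are built from convolutions of bounded with integrable functions.) The nonrandom function $\Delta_n$ is uniformly bounded, and by (A.2) it tends to zero at every regular point. Hence $E\Delta_n^2(V)\to0$.

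*Step 4: Normality.* By (A.4), the variance of $N^{-1/2}\sum_iK(\xi_i)(\omega_i-\psi_i)\varepsilon_i$ given $D_1,\dots,D_n$ is, with probability tending to one, at most

$$o_p(1)\,\frac1N\sum_iK^2(\xi_i)+\frac CN\sum_iK^2(\xi_i)\Delta_n^2(V_i).$$

This is $o_p(1)$, since $E[K^2(\xi)\mid V]\le Ch_1^{d_1}$. The conditional mean is zero, so Chebyshev's inequality turns (3.5) into

$$\sqrt N\,\big[\hat\beta_1^*(u)-\beta_1(u)-BIAS_n\big]=\frac1{\sqrt N}\sum_iK(\xi_i)\psi_i\varepsilon_i+o_p(1).$$

The summands on the right are iid and centered. Their total variance is

$$\iint K^2(\xi)\,\big[\Gamma(v)^{-1}\Omega(u+h_1\xi,v)\Gamma(v)^{-1}\big]_{11}\,g(u+h_1\xi,v)\,p_V(v)\,d\xi\,dv,$$

which tends to $\Sigma$ by dominated convergence. Since $K$ and $\psi$ are bounded, the Lindeberg sum is at most $C\tau(c\delta\sqrt N)$. This tends to zero, because $h_2^{d_2}\pi_n\le C$ and B6 force $N\to\infty$. Part (i) follows.

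Multiplication by $x_d^{\alpha_1}$ gives (ii). The last assertion holds because then $\sqrt N\lambda_n=O(1)$. ∎

**Proof of Proposition 3.** Use the coordinates $(U,1/X_d)$ and $(V,1/Z_s)$. These projective maps preserve convexity, and their Jacobians are bounded above and below. The new density is thus continuous and positive on a product of two compact convex sets.

Let $m_1$ and $m_2$ be the lengths of the sections of these sets in the last coordinate. Both are concave. Over interior points the sections have positive length and continuous endpoints. Hence every interior $v$ is regular. Up to constant factors, $p_V$ equals $m_2$ and $g$ equals $m_1$, so $c\le g\le C$ near $u$.

Given $Z$ and $U$ near $u$, the variable $1/X_d$ has a uniformly bounded density. So does $T_1$, because $\alpha_1\ne0$. Thus $\operatorname{Var}(T_1\mid U,Z)\ge c$, and

$$\det G=E(T_2^2\mid W)\,\min_{\gamma\in\mathbb R}E[(T_1-\gamma T_2)^2\mid W]\ge c.$$

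As $G$ is bounded, B3 follows.

Finally, fix a ball $O\subset\mathcal V$ on which $m_2\ge c$. Take $v,\tilde v\in\mathcal V$ with $|\tilde v-v|_\infty\le h_2$. For $z\in O$ put $\eta=t(\tilde v-v)/h_2+t(z-v)$. If $t>0$ is a small enough constant, then $K(\eta)\ge c$, and concavity gives

$$m_2(v+h_2\eta)=m_2\big((1-t-th_2)v+t\tilde v+th_2z\big)\ge t\,m_2(\tilde v)+cth_2.$$

As $z$ ranges over $O$, $\eta$ fills a ball of fixed volume. Therefore $\pi_n(v)\ge c\,(p_V(\tilde v)+h_2)$. This gives B5 and $\inf_{\mathcal V}\pi_n\ge ch_2$. Since $d_2+1\le2d_2$, (4.7) implies B6. ∎
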